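# Optimal Summary Statistics for High-Dimensional Inference with Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online debiased lasso summarizes a stream of $N$ observations on $p$ covariates by its Gram matrix, which takes order $p\min(N,p)$ numbers. Later procedures keep only $O(p)$ numbers, but they rely on the records arriving in random order. We show that this reliance is unavoidable. If the arrival order may depend on the records, every one-pass procedure for root-$N$ inference on one coefficient of a Gaussian linear model needs $\Omega(p\min(N,p))$ bits, even when only three coefficients are nonzero. For order-invariant summaries we determine the trade-off up to logarithmic factors: keeping a fraction $\eta$ of this storage leaves an effective sample size of $\eta N$. A debiased estimator based on random instruments attains the bound. For logistic regression with $s$ nonzero coefficients, the required storage is $\Omega(\min(Np,p^{\lfloor s/2\rfloor}))$ bits. Thus a constant fraction of the raw data must be kept whenever $N\le p^{\lfloor s/2\rfloor-1}$. The trade-off rests on a general inequality, which bounds the testing power of any order-invariant summary by its Fisher information at a single reference distribution.

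## 1 Introduction

Stream-processing systems rarely keep the records they receive. They keep summaries, update them as records arrive, and combine the summaries of different sites. The order of arrival is usually outside the analyst's control. In disease surveillance, for example, the delay in reporting a case can depend on its outcome. A summary such as a sum is unaffected by these delays.

Han et al. (2021) built their online debiased lasso on two such sums, $S=\sum_i x_ix_i^\top$ and $U=\sum_i x_iy_i$. Their Remark 1 observes that $S$ takes order $p^2$ numbers, or $p\min(N,p)$ in factored form, and raises the possibility of compressing it further. Their discussion asks for an extension to generalized linear models. Later work met both goals with summaries that depend on the order of the data. This paper asks whether either goal can be met without relying on that order.

### 1.1 Related work

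Debiased inference originates with Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Luo et al. (2023) gave an online version for generalized linear models with $O(p^2)$ storage. Han et al. (2024a,b) reduced the storage to $O(p)$ by stochastic gradient methods. These procedures use earlier records to decide what to retain from later ones, and their theory assumes an i.i.d. stream.

For i.i.d. streams, the memory lower bounds of Steinhardt and Duchi (2015) for sparse regression take effect when storage is sublinear in $p$. Dagan and Shamir (2018) and Garg et al. (2026) proved memory lower bounds for finding hidden correlations and planted structures. Our hard instances also contain a weak hidden interaction. However, the stream reveals its location through much stronger correlations, so the instances are easy in random order. Our Lemma 2 is in the spirit of the Fisher information bounds of Barnes et al. (2020).

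Mergeable summaries were studied by Agarwal et al. (2013). Li et al. (2014) showed that algorithms for worst-case streams with deletions reduce to linear sketches. Our Theorem 4 is a statistical counterpart that needs neither deletions nor worst-case correctness. Existing lower bounds for regression sketches concern worst-case inputs (Clarkson and Woodruff, 2009; Mai et al., 2023) or linear combinations of the rows of the data matrix (Pilanci and Wainwright, 2016). They do not cover arbitrary summaries of a sample from a sparse model, such as the polynomial statistics of Huggins et al. (2017).

### 1.2 Our contributions

- We prove that storage of the order of the Gram matrix is necessary for root-$N$ inference under an informative arrival order. This holds for every one-pass procedure, with no limit on computation.
- We determine, up to logarithmic factors, the best accuracy of an order-invariant summary of a given size. The optimal procedure is explicit and gives asymptotically exact confidence intervals.
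- We show that sparse logistic regression has no analogue of the Gram matrix. The exponent of $p$ in the required storage grows as half the sparsity.
- We prove an information inequality for order-invariant summaries that applies to any statistical model.

Section 2 describes the setting and the estimator. Section 3 states the theorems, and Section 4 discusses their limits. All proofs are in the appendix.

## 2 Debiased inference from a sketch

The records $z_i=(x_i,y_i,u_i)$, $i=1,\dots,N$, are i.i.d., with $x_i\in\mathbb R^p$. Here $u_i$ is a random label, independent of $(x_i,y_i)$, whose law the analyst chooses. The target is the regression coefficient $\beta_r$, with $r$ known in advance.

### 2.1 Summaries and arrival order

A *one-pass procedure with $B$ bits* holds a state in $\{0,1\}^B$. At each arrival, the new state is a measurable function of the old state, the new record, the number of records seen and a random seed. The seed is independent of the data and is not counted in $B$. Each update may use unlimited time and working space. The output is a function of the seed and the final state.

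Write $f_n(z_1,\dots,z_n)$ for the state after $n$ records. The procedure is *order-invariant* if, for every seed and every $n\le N$, the function $f_n$ is symmetric. Examples include exact sums of rounded features, maxima, and the subsample with the smallest labels. Lemma 1 shows that such summaries can be merged exactly.

A *delay rule* is a function $\pi(x,y)\in[0,1]$, unknown to the analyst. Each record is independently declared early with probability $\pi(x_i,y_i)$. The early records arrive first and the others follow, in their original order within each group. No record is lost or altered, so delays do not affect an order-invariant summary.

### 2.2 Online sketch

Fix an integer $k\le\min(N,p)/4$. Let the seed be a $p\times k$ matrix $G$ with independent standard normal entries, and let $u_i\sim N(0,I_k)$. Define the instruments

$$
v_i=G^\top x_i\quad\text{if }N\ge p,\qquad v_i=u_i\quad\text{if }N<p.
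$$

If $N$ is not known in advance, both versions can be maintained. Let $V$ and $X$ have rows $v_i^\top$ and $x_i^\top$. We store only

$$
V^\top X=\sum_i v_ix_i^\top,\qquad V^\top y=\sum_i v_iy_i,\qquad V^\top V=\sum_i v_iv_i^\top. \tag{1}
$$

For $N\ge p$, the first sum is $G^\top S$, the matrix sketch used by Tropp et al. (2017). For $N<p$, it is a row compression as in Zhou et al. (2009). From (1) we form

$$
\widetilde X=(V^\top V)^{-1/2}V^\top X,\qquad \widetilde y=(V^\top V)^{-1/2}V^\top y.
$$

### 2.3 Debiased estimator

Following Javanmard and Montanari (2014), let

$$
w_j=\arg\min\{\|w\|_2:\|\widetilde X^\top w-e_j\|_\infty\le\mu\},\qquad j=1,\dots,p.
$$

The initial estimator is a variant of the Dantzig selector (Candès and Tao, 2007):

$$
\beta^{\rm init}\in\arg\min\Big\{\|b\|_1:\max_j|w_j^\top(\widetilde y-\widetilde Xb)|\le\lambda\Big\}.
$$

The debiased estimator and the variance estimator are

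$$
\widehat\beta_r=\beta^{\rm init}_r+w_r^\top(\widetilde y-\widetilde X\beta^{\rm init}),\qquad
\widehat\sigma^2=\|\widetilde y-\widetilde X\beta^{\rm init}\|_2^2/k.
$$

The level $1-\alpha$ confidence interval is $\widehat\beta_r\pm\Phi^{-1}(1-\alpha/2)\,\widehat\sigma\|w_r\|_2$.

**Remark 1.** To obtain a finite state, truncate each entry of each summand in (1) to $[-(Np)^{c_*},(Np)^{c_*}]$ and round it to a multiple of $(Np)^{-c_*}$, where $c_*$ is a large constant. The resulting sums are exactly order-invariant and occupy $O(kp\log(Np))$ bits.

## 3 Theoretical properties

**Assumption 1.**

(A1) $x\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/2,2]$.

(A2) $y=x^\top\beta+\epsilon$, where $\epsilon\sim N(0,\sigma^2)$ is independent of $x$ and $\sigma^2\in[1/2,2]$.

(A3) $\|\beta\|_0\le s$ and $\|\beta\|_2\le1$.

The parameters $\Sigma$, $\beta$ and $\sigma$ are all unknown.

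**Theorem 1.** *Let Assumption 1 hold with $s\ge1$, and suppose $s\log p/\sqrt k\to0$. Put $\nu=Nk/\min(N,p)$. Take $\mu=C_1\sqrt{\log p/k}$ and $\lambda=C_2\sqrt{\log p/\nu}$, with $C_1,C_2$ sufficiently large constants. Then, uniformly over the model and for every arrival order,*

$$
\frac{\widehat\beta_r-\beta_r}{\widehat\sigma\|w_r\|_2}\ \xrightarrow{d}\ N(0,1),
$$

*and $\widehat\sigma\|w_r\|_2\asymp\nu^{-1/2}$ with probability tending to one. The same holds with the rounding of Remark 1.*

We turn to lower bounds. Say that a procedure *cannot resolve $\varepsilon$* if the model contains two distributions, one with $\beta_r=0$ and one with $\beta_r\ge\varepsilon$, under which the laws of (seed, final state) are within total variation distance $1/4$. The phrase *under delays* means that each of the two distributions may come with its own delay rule.

In that case, every estimator errs by at least $\varepsilon/2$ with probability at least $3/8$ under one of the two distributions. Moreover, every interval with 95% coverage under both has length at least $\varepsilon$ with probability at least $0.65$ under the first.

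For $d\ge2$, define

$$
\eta_d=\min\Big\{1,\max\Big(\frac B{p^d},\frac B{Np}\Big)\Big\},\qquad
\rho_d=\min\Big\{1,\max\Big(\frac B{p^d},\Big(\frac B{Np}\Big)^{1/3}\Big)\Big\},
$$

and let $\ell(t)=\log(e/t)$. Thus $\eta_2$ is the storage as a fraction of $p\min(N,p)$.

**Theorem 2.** *Let Assumption 1 hold with $p\ge s\ge3$, and let $B\ge p$. There is an absolute constant $c>0$ such that:*

*(i) an order-invariant procedure with $B$ bits cannot resolve $c\,(N\eta_2)^{-1/2}\ell(\eta_2)^{-7/2}$;*

*(ii) under delays, an arbitrary one-pass procedure with $B$ bits cannot resolve $c\,(N\rho_2)^{-1/2}\ell(\rho_2)^{-3}$.*

*In either setting, error $O_{\mathbb P}(N^{-1/2})$ uniformly over the model requires $B=\Omega(p\min(N,p))$.*

**Remark 2.** With $B$ bits, Theorem 1 gives intervals of length $O(\{\log(Np)/(N\eta_2)\}^{1/2})$, provided its sparsity condition holds. Part (i) is therefore sharp up to logarithmic factors. Part (ii) gives the same threshold for root-$N$ inference. It also gives the same trade-off for long streams, because $\rho_2=\eta_2$ when $N\ge p^5/B^2$. Part (ii) covers stochastic gradient methods and the truncated eigendecomposition suggested by Han et al. (2021).

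**Remark 3.** In the hard distributions, both $\beta$ and the $r$th row of $\Sigma^{-1}$ have at most three nonzero entries. This is the sparse setting in which $O(p)$ numbers suffice under random order (Han et al., 2024a,b). The delay rules involve only the response and three covariates.

We next consider logistic regression. Let $\Lambda(t)=e^t/(1+e^t)$.

**Assumption 2.**

(B1) $x\in\{-1,1\}^p$ has an unknown density, with values in $[1/2,2]$, relative to the uniform law.

(B2) $y\in\{0,1\}$ and $\mathbb P(y=1\mid x)=\Lambda(x^\top\beta)$.

(B3) $\|\beta\|_0\le s$ and $\|\beta\|_1\le2$.

**Theorem 3.** *Fix $s\ge4$ and put $d=\lfloor s/2\rfloor$. Let Assumption 2 hold, with $B\ge p\ge s$. There is $c_s>0$ such that:*

*(i) an order-invariant procedure with $B$ bits cannot resolve $c_s\{N\eta_d\,\ell(\eta_d)\}^{-1/2}$;*

*(ii) under delays, an arbitrary one-pass procedure with $B$ bits cannot resolve $c_s(N\rho_d)^{-1/2}$;*

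*(iii) some order-invariant procedure with $O(p^{\lceil s/2\rceil+1}\log(2N))$ bits achieves $\|\widehat\beta-\beta\|_2=O_{\mathbb P}(\sqrt{\log p/N})$.*

**Remark 4.** The raw data in Theorem 3 occupy $N(p+1)$ bits. For $N\le p^{d-1}$, root-$N$ inference in either setting requires a constant fraction of that amount. For $s\ge6$, this holds even if the covariates are known to be pairwise independent. Part (iii) shows that, up to logarithmic factors in storage and error, the exponent $d$ is within two of the best possible.

Our last result is the tool behind the bounds for order-invariant procedures. Fix a reference law $P_0$ for one record. For a centered $g\in L^2(P_0)$ and a function $M$ of $n$ records drawn from $P_0$, define

$$
I(g;M)=\mathbb E_0\Big[\Big(\mathbb E_0\Big[\sum_{i=1}^n g(z_i)\,\Big|\,M\Big]\Big)^2\Big].
$$

This is the Fisher information of $M$ at $P_0$ in the direction $g$.

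**Theorem 4.** *Consider an order-invariant procedure with a fixed seed, on any sample space. Let $P,P'$ be probability measures with $P\ge c_0P_0$ and $P'-P=gP_0$, where $c_0\in(0,1]$ and $g\in L^2(P_0)$. Then the total variation distance between the laws of $f_N$ under $P$ and $P'$ is at most*

$$
\frac9{c_0}\,\max_{n\le N}I(g;f_n)^{1/2}.
$$

**Remark 5.** Neither $P$ nor $P'$ needs to be a local alternative to $P_0$, and the full sample may distinguish all three laws easily. In our applications, $P$ reveals which covariates matter and $P_0$ does not. Theorem 4 says that an order-invariant summary cannot use this knowledge to decide what to store.

## 4 Discussion

The storage used by Han et al. (2021) is, up to a logarithm, the price of root-$N$ inference that is insensitive to the arrival order. An order-invariant summary can be made smaller only at a proportional loss of effective sample size. For sparse logistic regression, no fixed power of $p$ suffices for all sparsity levels.

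Some questions remain open. Our bounds leave logarithmic gaps, and Theorem 1 needs $k\gg s^2\log^2p$. For general one-pass procedures under delays, the threshold is sharp, but we do not know the trade-off for short streams. Finally, Theorem 4 requires invariance under permutations of individual records. It does not apply to summaries that depend on how the records are grouped into batches.

## References

Agarwal, P. K., Cormode, G., Huang, Z., Phillips, J. M., Wei, Z. and Yi, K. (2013). Mergeable summaries. *ACM Trans. Database Syst.* 38.

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR* 21.

Candès, E. and Tao, T. (2007). The Dantzig selector. *Ann. Statist.* 35.

Clarkson, K. L. and Woodruff, D. P. (2009). Numerical linear algebra in the streaming model. *STOC*.

Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. *COLT*.

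Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

Han, R., Luo, L., Lin, Y. and Huang, J. (2021). Online debiased lasso for streaming data. arXiv:2106.05925.

Han, R., Luo, L., Lin, Y. and Huang, J. (2024a). Online inference with debiased stochastic gradient descent. *Biometrika* 111.

Han, R., Luo, L., Luo, Y., Lin, Y. and Huang, J. (2024b). Adaptive debiased lasso in high-dimensional generalized linear models with streaming data. arXiv:2405.18284.

Huggins, J., Adams, R. P. and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR* 15.

Li, Y., Nguyen, H. L. and Woodruff, D. P. (2014). Turnstile streaming algorithms might as well be linear sketches. *STOC*.

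Luo, L., Han, R., Lin, Y. and Huang, J. (2023). Online inference in high-dimensional generalized linear models with streaming data. *Electron. J. Stat.* 17.

Mai, T., Munteanu, A., Musco, C., Rao, A. B., Schwiegelshohn, C. and Woodruff, D. P. (2023). Optimal sketching bounds for sparse linear regression. arXiv:2304.02261.

Pilanci, M. and Wainwright, M. J. (2016). Iterative Hessian sketch. *JMLR* 17.

Steinhardt, J. and Duchi, J. (2015). Minimax rates for memory-bounded sparse linear regression. *COLT*.

Steinke, T. and Zakynthinou, L. (2020). Reasoning about generalization via conditional mutual information. *COLT*.

Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.*

Tropp, J. A., Yurtsever, A., Udell, M. and Cevher, V. (2017). Fixed-rank approximation of a positive-semidefinite matrix from streaming data. *NeurIPS*.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

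Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vuffray, M., Misra, S., Lokhov, A. and Chertkov, M. (2016). Interaction screening. *NeurIPS*.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

Zhou, S., Lafferty, J. and Wasserman, L. (2009). Compressed and privacy-sensitive sparse regression. *IEEE Trans. Inform. Theory* 55.

## A Appendix

Constants $c,C$ may change from line to line. They are absolute in the linear model and may depend on $s$ in the logistic model. Note that $I(\cdot\,;M)^{1/2}$ is a seminorm and that $I(g;M)\le n\,\mathbb E_0g^2$. We also use Pinsker's inequality in the form

$$
d_{\rm TV}(Q^{\otimes N},P^{\otimes N})^2\le N\chi^2(Q\,\|\,P)/2. \tag{2}
$$

**Lemma 1.** *For an order-invariant procedure with a fixed seed and any partition of $\{1,\dots,n\}$ into blocks, $f_n$ is a function of the summaries of the blocks.*

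*Proof.* Suppose two data sets have the same block summaries. By symmetry we may process any chosen block first. Replacing that block by its counterpart leaves the state after the block unchanged, and hence also the final state. Replace the blocks one at a time. ∎

*Proof of Theorem 4.* Let $I_*=\max_{n\le N}I(g;f_n)$ and $h=g\,dP_0/dP$. Then $P'=(1+h)P$ and $h\in L^2(P)$. All norms in this proof are taken under $P$.

*Step 1: change of base measure.* Write $P=c_0P_0+(1-c_0)Q$. Generate each record together with an indicator $\iota_i$ of having come from $P_0$. Then $h(z_i)=\mathbb E[\iota_ig(z_i)/c_0\mid z_i]$, so

$$
\mathbb E\Big[\sum_{i\le n}h(z_i)\,\Big|\,f_n\Big]=\frac1{c_0}\,\mathbb E\Big[\sum_{i\le n}\iota_ig(z_i)\,\Big|\,f_n\Big].
$$

By Lemma 1, $f_n$ is determined by the indicators and the summaries of the two groups they define. Conditioning on these instead can only increase the norm. Given the indicators, the two groups are independent, and the first is an i.i.d. sample from $P_0$ of size at most $n$. Hence the norm is at most $\sqrt{I_*}/c_0$. By symmetry of $f_n$,

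$$
\big\|\mathbb E[h(z_1)\mid f_n]\big\|_2\le\frac{\sqrt{I_*}}{c_0n}. \tag{3}
$$

*Step 2: expansion of the likelihood ratio.* The likelihood ratio of $f_N$ is $R=\mathbb E[\prod_i(1+h(z_i))\mid f_N]$. By symmetry,

$$
R-1=\sum_{j=1}^N\binom Nj\,\mathbb E[h(z_1)\cdots h(z_j)\mid f_N].
$$

For the $j$th term, form $j$ disjoint blocks of size $\lfloor N/j\rfloor\ge N/(2j)$, each containing one of $z_1,\dots,z_j$. Put any remaining records in one more block. By Lemma 1, $f_N$ is a function of the block summaries. Given these summaries, the conditional expectation of the product splits into $j$ independent factors. So (3) gives

$$
\binom Nj\big\|\mathbb E[h(z_1)\cdots h(z_j)\mid f_N]\big\|_2
\le\Big(\frac{eN}j\Big)^j\Big(\frac{2j\sqrt{I_*}}{c_0N}\Big)^j=\gamma^j,
\qquad \gamma=\frac{2e\sqrt{I_*}}{c_0}.
$$

If $\gamma\le2/3$, the total variation distance is at most $\frac12\|R-1\|_2\le\gamma/\{2(1-\gamma)\}\le3\gamma/2$. If $\gamma>2/3$, the bound $3\gamma/2$ is trivial. Since $3e<9$, the theorem follows. ∎

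The next lemma bounds the information that $B$ bits can hold about many interactions at once. The symmetrization in its proof follows Steinke and Zakynthinou (2020).

**Lemma 2.** *Under $P_0$, let a record consist of independent components $W$ and $\xi_{a,j}$, $a\le d$, $j\le q$, with the $\xi_{a,j}$ identically distributed. Let $|\psi(w,t_1,\dots,t_d)|\le1$, and suppose $\psi$ has mean zero in each $t_a$ when the other arguments are fixed. For $J=(j_1,\dots,j_d)$, put $g_J=\psi(W,\xi_{1,j_1},\dots,\xi_{d,j_d})$. Assume that either $d=2$, or $d\ge2$ and the $\xi_{a,j}$ are uniform signs. Then every $B$-bit function $M$ of $n$ records satisfies*

$$
q^{-d}\sum_JI(g_J;M)\le C_dB\Big(\frac n{q^d}+\frac1q\Big).
$$

*Proof.* For record $i$ and index $j$, draw two independent copies $\xi^+_{ij},\xi^-_{ij}$ of $\xi_{d,j}$. Let a uniform sign $\omega_{ij}$ select the copy that appears in the data. Put $Y_J=\sum_ig_J(z_i)$, and define $Y'_J$ in the same way from the unselected copies. Then $Y'_J$ has mean zero given the data. For $J=(J',j)$,

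$$
Y_J-Y'_J=\sum_i\omega_{ij}D^{(j)}_{i,J'},
$$

where $D^{(j)}_{i,J'}$ is the value of $g_J(z_i)$ with $\xi^+_{ij}$ minus its value with $\xi^-_{ij}$.

Let $\mathcal G$ be generated by all variables except the signs. Given $\mathcal G$, the signs are independent and $M$ has entropy at most $B\log2$. Subadditivity of entropy and Pinsker's inequality give

$$
\mathbb E\Big[\sum_{i,j}(\mathbb E[\omega_{ij}\mid M,\mathcal G])^2\,\Big|\,\mathcal G\Big]\le2B\log2.
$$

The $n\times q^{d-1}$ matrices $D^{(j)}$ are $\mathcal G$-measurable. By Jensen's inequality,

$$
\sum_JI(g_J;M)\le\mathbb E\big\|\mathbb E[Y-Y'\mid M,\mathcal G]\big\|_2^2
\le2B\log2\cdot\mathbb E\max_j\|D^{(j)}\|_{\rm op}^2.
$$

It remains to bound the last expectation by $C_d(n+q^{d-1})$.

Suppose $d=2$. Given the $W_i$ and the pairs $\xi^\pm_{ij}$, each $D^{(j)}$ has independent centered entries bounded by 2. Its norm exceeds $C(\sqrt n+\sqrt q+t)$ with probability at most $2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). A union bound over $j\le q$ gives the claim.

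Suppose the variables are signs. Then $\psi=\phi(w)t_1\cdots t_d$ with $|\phi|\le1$. Hence $\|D^{(j)}\|_{\rm op}\le2\|H\|_{\rm op}$, where row $i$ of $H$ lists the $q_*=q^{d-1}$ products $\xi_{1,j_1}\cdots\xi_{d-1,j_{d-1}}$ of record $i$. The rows are i.i.d., centered and isotropic, with squared norm $q_*$. By Bonami's inequality, their projections on unit vectors have fourth moments at most $9^{d-1}$.

For $n\ge2q_*$ i.i.d. centered isotropic rows in $\mathbb R^{q_*}$ with such a moment bound, the main theorem of Tikhomirov (2018) implies

$$
\|H\|_{\rm op}^2\le C_d\big(n+\max_i\|H_i\|_2^2\big)
$$

with probability at least $1-1/q_*$. Since $\|H\|_{\rm op}^2\le nq_*$ always, the claim follows. If $n<2q_*$, add rows first. ∎

**Lemma 3.** *Let $B\ge p$. Let $(P_T,g_T)$ be a finite family with $P_T\ge P_0/2$, $\mathbb E_0g_T=0$ and $|g_T|\le a\le1/4$, where $dP_T/dP_0$ and $g_T$ depend only on $(x,y)$. Suppose that, for every $n$ and every $B$-bit function $M$ of $n$ records,*

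$$
\operatorname{ave}_TI(g_T;M)\le Ca^2B\Big(\frac n{p^d}+\frac1p\Big). \tag{4}
$$

*Put $P_T^*=P_T+g_TP_0$. Let $\Delta_T$ be the total variation distance between the laws of (seed, final state) under $P_T$ and $P_T^*$.*

*(i) For an order-invariant procedure, some $T$ has $\Delta_T\le Ca\sqrt{N\eta_d\,\ell(\eta_d)}$.*

*(ii) For any one-pass procedure, some $T$ and some pair of delay rules give $\Delta_T\le Ca\sqrt{N\rho_d}$.*

*Proof.* It suffices to bound the average over $T$ for each fixed seed. If $\eta_d=1$ in (i), or $\rho_d=1$ in (ii), use (2) with $\chi^2(P_T^*\|P_T)\le2a^2$ and no delays. Otherwise write $\eta=\eta_d$ and $\rho=\rho_d$.

(i) For every $n\le N$, the right side of (4) is at most $Ca^2N\eta$. The quantity

$$
I(g;f_n)/n^2=\|\mathbb E_0[g(z_1)\mid f_n]\|_2^2
$$

is nonincreasing in $n$, because $f_{n+1}$ is a function of $f_n$ and an independent record. Thus $I(g;f_n)\le4I(g;f_{2^l})$ when $2^l\le n<2^{l+1}$. Using $I(g_T;f_n)\le na^2$ for $n\le2N\eta$, we get

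$$
\max_{n\le N}I(g_T;f_n)\le2N\eta a^2+4\sum_{l:\,N\eta<2^l\le N}I(g_T;f_{2^l}).
$$

The sum has at most $2\ell(\eta)$ terms. The average of the maximum is therefore at most $Ca^2N\eta\,\ell(\eta)$. Apply Theorem 4 and Jensen's inequality.

(ii) We may assume $a^2N\rho\le1/8$, since otherwise the bound is trivial. Under $P_T$ and $P_T^*$ respectively, use the delay rules

$$
\pi=\tfrac12\,\frac{dP_0}{dP_T},\qquad \pi^*=\big(\tfrac12+g_T\big)\frac{dP_0}{dP_T^*}.
$$

Both take values in $[0,1]$. In both cases the number of early records is Binomial$(N,1/2)$, and the late records are i.i.d. from $2P_T-P_0$. The early records are i.i.d. from $P_0$ in the first case and from $(1+2g_T)P_0$ in the second. It therefore suffices to condition on the number of early records and compare the states when the early records end.

Let $n=\lceil N\rho^2\rceil$. Since $N\rho^3\ge B/p\ge1$, we have $n\le2N\rho^2$ and hence $4na^2\le1$. Divide the early records into at most $2N/n$ consecutive blocks of size at most $n$. Let $R_t$ be the likelihood ratio of the states at the first $t$ block ends. Under $P_0$ it is a martingale. Write $R_t=R_{t-1}(1+\zeta_t)$.

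Given the earlier states, $\zeta_t$ is the conditional expectation, given the new state, of $\prod_i(1+2g_T(z_i))-1$, with the product over block $t$. The nonlinear part of this product has second moment at most

$$
(1+4a^2)^n-1-4na^2\le(4na^2)^2.
$$

The linear part is covered by (4), because the law of the earlier states under $P_0$ does not depend on $T$. Using $B/p^d\le\rho$ and $B/p\le N\rho^3$, we obtain

$$
\operatorname{ave}_T\sum_t\mathbb E_0\zeta_t^2
\le C\,\frac Nn\Big\{a^2B\Big(\frac n{p^d}+\frac1p\Big)+n^2a^4\Big\}\le Ca^2N\rho.
$$

Let $\tau$ be the first $t$ with $R_t>2$, or the last block if there is none. Then $\mathbb E_0(R_\tau-1)^2\le4\sum_t\mathbb E_0\zeta_t^2$. Also $(1-R_{\rm last})_+\le|R_\tau-1|$. The total variation distance, which is at most $\mathbb E_0(1-R_{\rm last})_+$, is therefore at most $2(\sum_t\mathbb E_0\zeta_t^2)^{1/2}$. Average over $T$. ∎

*Proof of Theorem 1.* The summary does not depend on the arrival order. The matrix $O=V(V^\top V)^{-1/2}$ has orthonormal columns and is independent of the errors. Hence $\widetilde y=\widetilde X\beta+\widetilde\epsilon$, where $\widetilde\epsilon\sim N(0,\sigma^2I_k)$ is independent of $\widetilde X$.

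We first show that, with probability tending to one, there are vectors $w_j^0$ such that, for all $j$,

$$
\|\widetilde X^\top w_j^0-e_j\|_\infty\le\mu/2,\qquad \|w_j^0\|_2^2\le C/\nu,\qquad \|\widetilde Xe_j\|_2^2\le C\nu. \tag{5}
$$

If $N<p$, then $\nu=k$ and $\widetilde X$ has $k$ independent $N(0,\Sigma)$ rows. Take $w_j^0=\widetilde X\Sigma^{-1}e_j/k$. Bernstein's inequality and a union bound give (5).

If $N\ge p$, then $\nu=kN/p\ge k$. Given $G$, regress $x_i$ on $v_i$. This yields

$$
\widetilde X=AG^\top\Sigma+E,\qquad A=(V^\top V)^{1/2}(G^\top\Sigma G)^{-1}.
$$

Given $(G,V)$, the $k$ rows of $E$ are independent centered Gaussian vectors with covariance at most $\Sigma$. Since $k\le p/4$, the standard bounds on Gaussian singular values show that, with probability tending to one, the eigenvalues of $G^\top\Sigma G$ are of order $p$ and those of $V^\top V$ are of order $Np$. All singular values of $A$ are then of order $\sqrt{N/p}$.

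Take $w_j^0=A^{-\top}G^\top\Sigma^{-1}e_j/k$. Chi-square tail bounds give the two norm bounds in (5). Moreover,

$$
\widetilde X^\top w_j^0=\Sigma GG^\top\Sigma^{-1}e_j/k+E^\top w_j^0.
$$

By Bernstein's inequality, the first term is within $C\sqrt{\log p/k}$ of $e_j$ in every coordinate, for all $j$. Given $(G,V)$, the coordinates of the second term are centered Gaussian with variance at most $C/\nu\le C/k$. This proves (5).

Work on the event (5). The $w_j$ are independent of $\widetilde\epsilon$ and satisfy $\|w_j\|_2\le\|w_j^0\|_2$. So $\max_j|w_j^\top\widetilde\epsilon|\le\lambda/2$ with probability tending to one, and then $\beta$ is feasible for the initial program. For $\delta=\beta^{\rm init}-\beta$, it follows that

$$
\|\delta\|_1\le2s\|\delta\|_\infty,\qquad \|\delta\|_\infty\le2\lambda+\mu\|\delta\|_1.
$$

Since $s\mu\to0$, eventually $\|\delta\|_1\le8s\lambda$. Now

$$
\widehat\beta_r-\beta_r=w_r^\top\widetilde\epsilon+(e_r-\widetilde X^\top w_r)^\top\delta.
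$$

The second term is at most $8s\mu\lambda=o(\nu^{-1/2})$ in absolute value. The first, divided by $\sigma\|w_r\|_2$, is exactly standard normal. Also $\|w_r\|_2\ge(1-\mu)/\|\widetilde Xe_r\|_2\ge c\nu^{-1/2}$. Finally, $\|\widetilde X\delta\|_2\le Cs\sqrt{\log p}=o(\sqrt k)$, so $\widehat\sigma/\sigma\to1$ in probability.

Now consider rounding. With probability tending to one, no summand is truncated and the smallest eigenvalue of $V^\top V$ is at least $cN$. The map from (1) to $(\widetilde X,\widetilde y)$ then has a local Lipschitz constant polynomial in $Np$. For large $c_*$, rounding changes $\widetilde X$ and $\widetilde y$ by at most $(Np)^{-2}$ in Frobenius norm. The computed $\widetilde X$ remains independent of the errors. The slack left in $\mu$ and $\lambda$ absorbs the perturbation, and its contribution to the standardized estimator vanishes. ∎

*Proof of Theorem 2.* Let $t=\eta_2$ in part (i) and $t=\rho_2$ in part (ii). Since $B\ge p$, we have $Nt\ge1$. Put $L=\ell(t)$ and $\delta=1/(32L)$, and let $0<\theta\le\delta/4$.

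Under $P_0$, let all coordinates of $(x,y)$ be independent standard normal. Choose two disjoint groups of $q=\lfloor(p-1)/2\rfloor$ covariates, not containing $r$. Let $T=(j,l)$ pick one index from each group. Give $\xi=(x_r,x_j,x_l,y)$ the centered Gaussian law with covariance

$$
\Gamma_\theta=(1+2\delta)I_4+\begin{pmatrix}0&\delta&0&0\\ \delta&0&\theta&0\\0&\theta&0&\delta\\0&0&\delta&0\end{pmatrix},
$$

and keep the other covariates independent standard normal. Call this law $P'_T$, and let $P_T$ be the same law with $\theta=0$.

The eigenvalues of $\Gamma_\theta$ lie in $[1,1+4\delta]$, so both laws satisfy Assumption 1 with $s=3$. Let $\Sigma_3$ be the upper left $3\times3$ block of $\Gamma_\theta$. The three relevant coefficients are $\Sigma_3^{-1}(0,0,\delta)^\top$. Hence $\beta_r=0$ under $P_T$, while under $P'_T$,

$$
\beta_r=\delta^2\theta/\det\Sigma_3\ge\delta^2\theta/2. \tag{6}
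$$

The eigenvalue bounds also show that the density relative to $P_0$ lies between $(1+4\delta)^{-2}\ge1/2$ and $\exp(2\delta\|\xi\|_2^2)$. In particular, $P_T\ge P_0/2$. The derivative of the log density in $\theta$ is at most $1+\|\xi\|_2^2$ in absolute value. Thus $P'_T-P_T=\bar g_TP_0$, with

$$
|\bar g_T|\le\theta\,(1+\|\xi\|_2^2)\exp\{\|\xi\|_2^2/(16L)\}. \tag{7}
$$

Integrating out either $x_j$ or $x_l$ removes the dependence on $\theta$. So $\bar g_T$ has mean zero in each of these two variables under $P_0$. Let $\mathbb E_j$ and $\mathbb E_l$ denote these two integrations, and set

$$
g_T=(\mathrm{Id}-\mathbb E_j)(\mathrm{Id}-\mathbb E_l)\big[\bar g_T\,1\{\|\xi\|_2^2\le4L\}\big].
$$

By (7), $|g_T|\le a:=28\theta L\le1/4$. Lemma 2 gives (4) with $d=2$.

The operator defining $g_T$ is an orthogonal projection that fixes $\bar g_T$. Hence, by (7),

$$
\mathbb E_0(\bar g_T-g_T)^2\le\theta^2e^{-L}\,\mathbb E_0\big[(1+\|\xi\|_2^2)^2e^{3\|\xi\|_2^2/8}\big]\le C\theta^2t.
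$$

Since $P_T^*=P_T+g_TP_0\ge P_0/4$, inequality (2) shows that $N$ records from $P'_T$ and from $P_T^*$ are within total variation distance $C\theta\sqrt{Nt}$. Applying the same delay rule to both samples cannot increase this distance.

Choose $\theta=c_1L^{-3/2}(Nt)^{-1/2}$ in part (i) and $\theta=c_1L^{-1}(Nt)^{-1/2}$ in part (ii). For a small absolute constant $c_1$, we have $\theta\le\delta/4$. Lemma 3 and the triangle inequality then give a $T$ for which the laws of (seed, final state) under $P_T$ and $P'_T$ are within $1/4$. Substituting $\theta$ in (6) proves (i) and (ii).

The last statement holds because $t^{-1/2}\ell(t)^{-7/2}\to\infty$ as $t\to0$. ∎

*Proof of Theorem 3.* (i) and (ii). Let $m=2d-1$. Choose $m$ disjoint groups of $q=\lfloor(p-1)/m\rfloor$ covariates, not containing $r$. Let $T$ pick one index from each group, and put $\tau=m^{-1}\sum_{j\in T}x_j$. This variable takes $2d$ values.

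Give the functions of $\tau$ the inner product induced by the uniform law of $x$. Let $\mathcal P$ be the subspace of polynomials of degree less than $d$. We claim that there are $D_0,D_1\in\mathcal P^\perp$ with

$$
D_1(\tau)-e^\tau D_0(\tau)=\Lambda(\tau). \tag{8}
$$

If not, some nonzero $F$ is orthogonal to $\mathcal P^\perp+e^\tau\mathcal P^\perp$. Then $F\in\mathcal P$, and $e^\tau F$ agrees with some $F_1\in\mathcal P$ at $2d$ points. By Rolle's theorem, the $d$th derivative of $e^\tau F-F_1$ has at least $d$ real zeros. That derivative is $e^\tau$ times a nonzero polynomial of degree less than $d$, which is a contradiction. This proves (8).

Write $x^J=\prod_{j\in J}x_j$. For $J\subset T$, the average of $x^J$ over permutations of $T$ is a polynomial of degree $|J|$ in $\tau$. Therefore the multilinear expansions of $D_0$ and $D_1$ contain only monomials $x^J$ with $|J|\ge d$.

Let $P_0$ be uniform on $\{-1,1\}^p\times\{0,1\}$. Under $P_T$, let $x$ be uniform and $\mathbb P(y=1\mid x)=\Lambda(\tau)$. Since $|\tau|\le1$, we have $P_T\ge P_0/2$. Define $P_T^*$ by

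$$
\begin{aligned}
2^pP_T^*(x,1)&=\Lambda(\tau)+(e^{\theta x_r}-1)D_1(\tau),\\
2^pP_T^*(x,0)&=1-\Lambda(\tau)+(1-e^{-\theta x_r})D_0(\tau).
\end{aligned}
$$

For $\theta$ below a constant depending on $s$, this is a probability distribution satisfying (B1). By (8), the ratio of the two lines is exactly $e^{\tau+\theta x_r}$. So both laws satisfy Assumption 2, with $\beta_r=0$ under $P_T$ and $\beta_r=\theta$ under $P_T^*$.

Write $P_T^*-P_T=g_TP_0$. The function $g_T$ is a sum of at most $2^m$ terms $\phi(x_r,y)\,x^J$, with $J\subset T$, $|J|\ge d$ and $|\phi|\le C\theta$. Apply Lemma 2 to each term, using the groups that meet $J$. This gives (4) with $a=C\theta$. Take $\theta$ to be the quantity stated in (i) or (ii). It is at most $c_s$, because $N\rho_d\ge N\eta_d\ge1$. Lemma 3 completes the proof of these two parts.

(iii) Store the integers $\sum_iy_ix_i^J$ and $\sum_i(1-y_i)x_i^J$ for all $|J|\le\lceil s/2\rceil+1$. By Hoeffding's inequality, the largest error $\kappa$ of the corresponding averages is $O_{\mathbb P}(\sqrt{\log p/N})$.

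We use a two-sided version of the estimating equations of Vuffray et al. (2016). Consider pairs $(b',b'')$ of $\lceil s/2\rceil$-sparse vectors with $\|b'\|_1+\|b''\|_1\le2$, and put

$$
\Psi_{b',b''}(x,y)=x\big\{ye^{-x^\top b'}-(1-y)e^{x^\top b''}\big\}.
$$

Each coordinate of $\Psi$ is a combination of the stored monomials, with coefficients whose absolute values sum to at most $2e^2$. Choose the pair that minimizes the sup norm of the sample mean of $\Psi$, and let $\widehat\beta=b'+b''$.

For any pair, with $b=b'+b''$,

$$
\mathbb E\Psi_{b',b''}=\mathbb E\Big[x\{1-\Lambda(x^\top\beta)\}\,e^{x^\top b''}\big\{e^{x^\top(\beta-b)}-1\big\}\Big].
$$

This vanishes when $b=\beta$, so the selected pair has $\|\mathbb E\Psi\|_\infty\le4e^2\kappa$. All the exponents are bounded, so (B1) gives $(\beta-b)^\top\mathbb E\Psi\ge c\|\beta-b\|_2^2$. Since $\beta-\widehat\beta$ has at most $2s+1$ nonzero entries, $\|\widehat\beta-\beta\|_2\le C\kappa$. ∎
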